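\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathcal I}
\newcommand{\op}{\operatorname}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bfseries Non-uniqueness and universality of Kantorovich potentials\\ in the Lorentzian optimal transport problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Consider the Lorentzian cost $-d^p$, $0<p<1$, and a strictly timelike pair of measures with disjoint compact supports. Let the source be absolutely continuous, with connected support whose boundary carries no mass. By a theorem of Metsch, the Kantorovich potentials are locally semiconvex on an open set of full measure. We prove that they are parametrized by the solutions of a countable system $w_i-w_j\le a_{ij}$ with bounded $a_{ij}\ge0$, and that every such system occurs in Minkowski space of dimension at least four. In our examples the source is uniform on a box, and the target has an almost constant H\"older density on a translate of the box. Already in dimension three, such a pair can have a Hilbert cube of potentials, all of them discontinuous. In the Minkowski plane, strictly timelike measures with positive densities on two disjoint causal diamonds have only one potential, up to constants and null sets.
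\end{abstract}

\tableofcontents

\section{Introduction}

For the quadratic cost on $\R^n$, Brenier's theorem \cite{Brenier} recovers the optimal map from a convex potential. Conversely, the map determines the potential. If the source has a positive density on a connected open set, then any two potentials are locally Lipschitz there and have the same gradient almost everywhere, so they differ by a constant. The regularity results of McCann \cite{McCann} and Figalli/Gigli \cite{FG} allow the same reasoning on complete Riemannian manifolds. For uniqueness results with more general finite costs and supports, see \cite[Proposition 7.18]{Santambrogio} and \cite{SHM,Ford}.

The Lorentzian cost \cite{EM,McCann2} is infinite outside the light cone, and potentials need not exist. Extending work on relativistic costs \cite{BPP}, Kell and Suhr \cite{KS} constructed them when the source has connected support and the two measures are strictly timelike. Metsch \cite{Metsch} then proved that, for an absolutely continuous source and a causally compact target with disjoint supports, every potential is locally semiconvex on an open set of full measure. For compactly supported measures, these results together give a unique optimal map, determined by the gradient of a potential.

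It is natural to ask how much more can be said under these combined assumptions, at least for very good measures. Can the open set be chosen connected? Is some potential continuous? Does the map determine the potential?

Two earlier examples come close to these questions. Metsch \cite[Example 3.2(a)]{Metsch} found a discontinuous potential for a target with two atoms. The height of its jump is a free parameter, so this potential is not unique either. However, all the mass in the past of one atom is forced to go to that atom. This cannot happen for a strictly timelike pair with connected source (Lemma \ref{expansion}). Kell and Suhr \cite[Section 3.2]{KS} gave a strictly timelike example, with $p=1$ and measures on spacelike circles, whose potential is H\"older but not Lipschitz continuous.

We answer all three questions in the negative, for measures with continuous positive densities on convex sets in flat spacetime. We also determine exactly how large the failure of uniqueness can be.

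\subsection{Setting and results}

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $n+1$ with Lorentzian distance $d$, causal relation $J^+$ and chronological relation $I^+$. Fix $0<p<1$ and put
\[
c(x,y):=-d^p(x,y)\ \text{ on } J^+,\qquad c(x,y):=+\infty\ \text{ elsewhere.}
\]
We consider Borel probability measures $\mu,\nu$ such that
\begin{enumerate}[(H1)]
\item $\supp(\mu)$ and $\supp(\nu)$ are compact and disjoint;
\item $\mu\ll\op{vol}_g$, the set $\supp(\mu)$ is connected, and $\mu(\partial\supp(\mu))=0$;
\item $(\mu,\nu)$ is \emph{strictly timelike}: some coupling has its support in $I^+$.
\end{enumerate}
Apart from the condition on the boundary, these are the assumptions of \cite[Corollary 1.4]{Metsch}. Hence there is a unique optimal coupling $\pi$, and it admits a potential in the following sense.

\begin{definition}[$\pi$-solutions, \cite{Metsch}]\rm
A function $\varphi:M\to\overline\R$, $c$-convex relatively to $(M,\supp(\nu))$, is a \emph{$\pi$-solution} if $\pi(\partial_c\varphi)=1$.
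\end{definition}

The notation is recalled in Section \ref{prelim}. We define a compact set $\Sigma$ and the open \emph{regular set} $\Omega$ by
\[
\Sigma:=\{x\mid (x,y)\in\supp(\pi)\setminus I^+\text{ for some }y\},\qquad
\Omega:=\op{int}(\supp(\mu))\setminus\Sigma .
\]
Let $\Omega_i$, $i\in\I$, be the connected components of $\Omega$. For a $\pi$-solution $\varphi$, set
\[
W(\varphi):=\{w\in\R^\I\mid\text{some $\pi$-solution equals $\varphi-w_i$ on $\Omega_i$ for every $i$}\}.
\]
For a family $a=(a_{ij})_{i\ne j}$ of real numbers, set
\[
K(a):=\{w\in\R^\I\mid w_i-w_j\le a_{ij}\text{ for all }i\ne j\}.
\]
If $a$ is a metric, $K(a)$ is the set of all $1$-Lipschitz functions on $\I$.

\begin{theorem}[Structure of the set of $\pi$-solutions]\label{structure}
Assume (H1)--(H3).
\begin{enumerate}[(a)]
\item We have $\mu(\Omega)=1$. Every $\pi$-solution is locally semiconvex on $\Omega$, and is not Lipschitz near any other point of $\op{int}(\supp(\mu))$.
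\item Every $\pi$-solution is bounded on $\Omega$. The difference of two $\pi$-solutions is constant on each $\Omega_i$.
\item For every $\pi$-solution $\varphi$ there is a bounded family $a_{ij}\ge0$ with $W(\varphi)=K(a)$.
\end{enumerate}
\end{theorem}

By (b), the $\pi$-solutions are actual Kantorovich potentials, and $W(\varphi)$ parametrizes all of them up to $\mu$-null sets. Our main result is the converse of (c).

We write Minkowski space in null coordinates,
\[
M=\{(u,v,z)\in\R\times\R\times\R^{n-1}\},\qquad g=-du\,dv+|dz|^2,
\]
with $u$ and $v$ increasing towards the future, and we fix the box
\[
S:=[-1,1]\times[0,\tfrac12]\times[-1,1]^{n-1}.
\]

\begin{definition}[Almost translations]\rm
Let $\gamma,\delta\in(0,1)$. A strictly timelike pair $(\mu,\nu)$ is a \emph{$(\gamma,\delta)$-almost translation} if $\mu$ is the normalized Lebesgue measure on $S$ and $\nu=\rho\,\mu_D$. Here $\mu_D$ is the translate of $\mu$ by a vector $D=(D_u,1,0)$ with $0<D_u<\delta$, and $\|\rho-1\|_{C^{0,\gamma}(S+D)}<\delta$.
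\end{definition}

Every almost translation satisfies (H1)--(H3).

\begin{theorem}[Non-uniqueness and universality]\label{main}
Let $n\ge2$, $0<\gamma<\frac p{2-p}$ and $\delta\in(0,1)$. Each of the following occurs for some $(\gamma,\delta)$-almost translation.
\begin{enumerate}[(a)]
\item $\Omega$ is diffeomorphic to $(\R^n\setminus E)\times\R$, where $E\subseteq\R^n$ is any prescribed compact set.
\item Every $\pi$-solution is discontinuous on $\op{int}(S)$, and for one of them
\[
W(\varphi)=\{w\in\R^{\N_0}\mid 0\le w_i-w_0\le1\text{ for all }i\}.
\]
\item An infinite-dimensional family of $\pi$-solutions is continuous on $\op{int}(S)$.
\item If $n\ge3$: $W(\varphi)=K(a)$ for some $\pi$-solution $\varphi$, where $a_{ij}\ge0$ is any prescribed bounded family over any nonempty finite or countable index set.
\end{enumerate}
\end{theorem}

Thus every set $W(\varphi)$ that arises under (H1)--(H3), in any spacetime, already arises between two boxes in four-dimensional Minkowski space. Part (c) shows that restricting to continuous potentials does not restore uniqueness.

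The assumption $n\ge2$ is necessary. For $n=1$, the boxes in null coordinates are the causal diamonds, and we have the following.

\begin{theorem}[Uniqueness in the plane]\label{plane}
Let $\mu,\nu$ be absolutely continuous probability measures on the Minkowski plane. Suppose that their supports are disjoint causal diamonds, on which their densities are positive almost everywhere, and that $(\mu,\nu)$ is strictly timelike. Then any two $\pi$-solutions differ by a constant on $\Omega$.
\end{theorem}

We do not address whether Theorem \ref{main}(d) holds for $n=2$, whether the range of $\gamma$ is optimal, or whether Theorem \ref{plane} holds for supports of other shapes.

\subsection{Relevance for the first variation of the cost}

Potentials describe the first variation of the total cost $C(\mu,\nu)$. Consider an almost translation, and let $\sigma$ be a signed measure of total mass zero with a smooth density compactly supported in $\Omega$. For small $|t|$ and every $\pi$-solution $\varphi$, duality gives
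\[
C(\mu+t\sigma,\nu)\ge C(\mu,\nu)-t\int\varphi\,d\sigma .
\]
In Theorem \ref{main}(b) and (c), we can choose $\sigma$ so that the integral depends on $\varphi$. Then $t\mapsto C(\mu+t\sigma,\nu)$ is not differentiable at $0$. So strict timelikeness, convex supports and positive continuous densities do not guarantee that the Lorentzian cost has a first variation.

\subsection{Method and difficulties}

For finite costs, shifting a potential separately on the components of a disconnected support is a familiar source of non-uniqueness; see \cite{SHM,Ford}. Theorem \ref{structure} says that $\Sigma$ acts like a gap in the support. The difficulty is to produce a set $\Sigma$ which separates a convex support. The transport has to become lightlike along entire hypersurfaces, while both densities stay positive and another coupling stays away from the light cone.

We use a hodograph transformation, that is, we exchange the roles of the coordinate $u$ and the value $\Lambda$ of the negative potential. For $\Delta v>0$, the dual constraint $\Delta\Lambda\ge d^p$ on $I^+$ is equivalent to
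\[
\Delta u\le\frac{|\Delta z|^2+(\Delta\Lambda)_+^{2/p}}{\Delta v}.
\]
This is a dual constraint for $u$ as a function of $(v,z,\Lambda)$, with a finite $C^1$ cost. A jump of $\varphi$ becomes an interval on which $u$ does not depend on $\Lambda$. We can therefore work with smooth functions and use the classical method of characteristics.

The input of the construction is an open set $O\subseteq\R^n$, which describes where $\partial_\Lambda u>0$. Sliding a component of $O$ in the $\Lambda$-direction changes the potential by a constant on that component and does not change the transport. We show that the potentials correspond exactly to the ways of sliding the components without collisions. Theorem \ref{main} then reduces to designing suitable interlocking sets.

\subsection{Plan of the paper}

Section \ref{prelim} collects the results we use. Theorem \ref{structure} is proved in Section \ref{secstructure}. Section \ref{secconstruction} contains the construction and the proof of Theorem \ref{main}. Theorem \ref{plane} is proved in Section \ref{secplane}.

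\section{Preliminaries and notation}\label{prelim}

Balls and distances to sets refer to a fixed complete Riemannian metric. We use that $J^+$ is closed, that $d$ is continuous, and that $I^+=\{d>0\}$. We write $\Gamma:=\supp(\pi)\subseteq J^+$. By compactness, $\Gamma$ projects onto $\supp(\mu)$ and onto $\supp(\nu)$.

A function $\varphi:M\to\overline\R$ is \emph{$c$-convex relatively to $(M,A)$} if
\[
\varphi(x)=\sup\{\psi(y)-c(x,y)\mid y\in A\cap J^+(x)\}
\]
for some $\psi:A\to\overline\R$. Its \emph{$c$-transform} is $\varphi^c(y):=\inf_{x\in J^-(y)}(\varphi(x)+c(x,y))$, $y\in A$. The set $\partial_c\varphi$ consists of the pairs at which $\varphi(x)$ and $\varphi^c(y)$ are finite and $\varphi^c(y)-\varphi(x)=c(x,y)$. If $\varphi$ is a $\pi$-solution, then $\Gamma\cap\partial_c\varphi$ is dense in $\Gamma$.

\begin{theorem}[Known results]\label{known}\leavevmode
\begin{enumerate}[(i)]
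\item The cost $c$ is locally semiconcave on $I^+$ \cite[Proposition 3.4]{McCann2}, \cite[Theorem 2.3]{Metsch}.
\item Under (H1)--(H3), there is a unique optimal coupling $\pi$, and it admits a $\pi$-solution \cite[Corollary 1.4]{Metsch}; the latter rests on \cite[Theorem 2.8]{KS}.
\item Under (H1)--(H3), every $\pi$-solution is locally semiconvex on some open set of full $\mu$-measure \cite[Theorem 1.3]{Metsch}.
\end{enumerate}
\end{theorem}

By the reverse triangle inequality, every $c$-convex function is monotone:
\begin{equation}\label{mono}
x'\in J^+(x)\quad\Longrightarrow\quad\varphi(x')\le\varphi(x).
\end{equation}

\begin{lemma}[Agreement on a dense set]\label{dense}
Let $U$ be open. If a $c$-convex function agrees with a continuous function $f:U\to\R$ on a dense subset of $U$, then it agrees with $f$ on $U$.
\end{lemma}
\begin{proof}
Approximate $x\in U$ by points of the dense set in $I^+(x)$ and in $I^-(x)$, and use \eqref{mono}.
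\end{proof}

\begin{lemma}[Completion of a dual pair]\label{completion}
Let $Z\subseteq M$, $f:Z\to\R$ and $\psi:\supp(\nu)\to\overline\R$ satisfy
\[
\psi(y)\le f(x)+c(x,y)\quad\text{on }(Z\times\supp(\nu))\cap J^+.
\]
Suppose that $\pi$ is concentrated on the set $\Gamma_0$ of those pairs where equality holds. Then there is a $\pi$-solution $\varphi$ with $\varphi(x)=f(x)$ for all $(x,y)\in\Gamma_0$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the $c$-convex function defined by $\psi$. Then $\varphi\le f$ on $Z$ and $\varphi^c\ge\psi$. For $(x,y)\in\Gamma_0$, we obtain
\[
\psi(y)\le\varphi^c(y)\le\varphi(x)+c(x,y)\le f(x)+c(x,y)=\psi(y).\qedhere
\]
\end{proof}

\section{Structure of the set of $\pi$-solutions}\label{secstructure}

Throughout this section we assume (H1)--(H3). The first lemma is a quantitative form of the connectedness argument in the proof of \cite[Theorem 2.8]{KS}.

\begin{lemma}[Expansion]\label{expansion}
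There is $\kappa>0$ such that every nonempty Borel set $E\subseteq\supp(\mu)$ satisfies
\[
\nu(I^+(E))\ge\min\{1,\mu(E)+\kappa\}.
\]
\end{lemma}
\begin{proof}
Let $\pi'$ be a coupling as in (H3). By compactness, there is $r>0$ with $B_r(x)\subseteq I^-(y)$ for all $(x,y)\in\supp(\pi')$. Hence $\nu(I^+(E))\ge\mu(E^r)$, where $E^r$ is the open $r$-neighbourhood of $E$. Put
\[
\kappa:=\inf\{\mu(B_{r/4}(x))\mid x\in\supp(\mu)\}>0,
\]
and suppose that $\mu(E^r\setminus E)<\kappa$. If $x\in\supp(\mu)$ and $\op{dist}(x,E)\le r/2$, then $B_{r/4}(x)\subseteq E^r$, so this ball must meet $E$. The set of such $x$ is therefore nonempty, open and closed in $\supp(\mu)$. By connectedness, $\mu(E^r)=1$.
\end{proof}

\begin{lemma}[Local rigidity]\label{rigidity}
Any two $\pi$-solutions $\varphi_1,\varphi_2$ are finite and locally semiconvex on $\Omega$, and their difference is locally constant there.
\end{lemma}
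\begin{proof}
Let $x_0\in\Omega$. The compact set $\{y\mid(x_0,y)\in\Gamma\}$ lies in $I^+(x_0)$. Since $\Gamma$ is compact, there are a coordinate ball $U\Subset\Omega$ about $x_0$ and a compact set $A$ such that
\[
\Gamma\cap(U\times M)\subseteq\overline U\times A\subseteq I^+ .
\]
By Theorem \ref{known}(i), the functions $-c(\cdot,y)$, $y\in A$, are uniformly Lipschitz and uniformly semiconvex on $U$.

Put $\Gamma_0:=\Gamma\cap(U\times M)\cap\partial_c\varphi_1\cap\partial_c\varphi_2$. Its first projection $E$ is dense in $U$, because $U\subseteq\supp(\mu)$. For $k=1,2$, the function
\[
x\mapsto\sup\{\varphi_k^c(y)-c(x,y)\mid (x',y)\in\Gamma_0\text{ for some }x'\}
\]
equals $\varphi_k$ on $E$. It is therefore finite, Lipschitz and semiconvex on $U$. By Lemma \ref{dense}, it equals $\varphi_k$ on all of $U$.

For $(x,y)\in\Gamma_0$, a subgradient of $-c(\cdot,y)$ at $x$ is a subgradient of both $\varphi_1$ and $\varphi_2$ at $x$. If a semiconvex function is differentiable at a point, its subgradients at approaching points converge to the gradient. As $E$ is dense, $\nabla\varphi_1=\nabla\varphi_2$ wherever both exist. So $\varphi_1-\varphi_2$ is constant on $U$.
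\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
(a) Let $(x,y)\in\Gamma\setminus I^+$, and suppose that a $\pi$-solution $\varphi$ is Lipschitz near $x$. Choose $(x_k,y_k)\in\partial_c\varphi$ converging to $(x,y)$. For $x'\in I^-(x)$ and large $k$,
\[
\varphi(x')\ge\varphi^c(y_k)+d^p(x',y_k)\ge\varphi(x_k)-d^p(x_k,y_k)+d^p(x',x_k).
\]
In the limit, $\varphi(x')-\varphi(x)\ge d^p(x',x)$. Since $p<1$, this contradicts the Lipschitz bound as $x'\to x$ along a timelike geodesic. Theorem \ref{known}(ii) and (iii) now give $\mu(\Sigma)=0$, so $\mu(\Omega)=1$ by (H2). Semiconvexity on $\Omega$ was shown in Lemma \ref{rigidity}.

\medskip\noindent
(b) The statement on differences is Lemma \ref{rigidity}. For boundedness, put $L:=\max_\Gamma d^p$ and $E_t:=\{x\in\Omega\mid\varphi(x)\le t\}$. If $(x,y)\in\Gamma\cap\partial_c\varphi$ and $y\in I^+(E_t)$, then $\varphi^c(y)\le t$, and thus $\varphi(x)\le t+L$. Whenever $E_t\ne\emptyset$, Lemma \ref{expansion} yields
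\[
\mu(E_{t+L})\ge\nu(I^+(E_t))\ge\min\{1,\mu(E_t)+\kappa\}.
\]
Start with any value $t$ of $\varphi|_\Omega$ and iterate. Since $\varphi$ is continuous on $\Omega\subseteq\supp(\mu)$, we find that its oscillation on $\Omega$ is at most $C_0:=L\lceil1/\kappa\rceil$. This bound does not depend on $\varphi$.

\medskip\noindent
(c) The set $W:=W(\varphi)$ contains $0$ and is invariant under adding constants. It is also closed under countable suprema and infima, provided that these are finite. To see this, apply Lemma \ref{completion} with $Z=\Omega$ to the pair $(\sup_k\varphi_k,\sup_k\varphi_k^c)$ or $(\inf_k\varphi_k,\inf_k\varphi_k^c)$. The resulting $\pi$-solution agrees with the first entry $\mu$-a.e. By (b), it then agrees with it on all of $\Omega$.

Put $a_{ij}:=\sup_{w\in W}(w_i-w_j)\in[0,2C_0]$. Clearly $W\subseteq K(a)$. Conversely, let $w\in K(a)$. For $i,j\in\I$ and $k\in\N$, choose $w^{ijk}\in W$ with
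\[
w^{ijk}_i=w_i,\qquad w^{ijk}_j\le w_i-a_{ij}+\tfrac1k\le w_j+\tfrac1k .
\]
Then $w^i:=\inf_{j,k}w^{ijk}$ is finite and belongs to $W$. It satisfies $w^i\le w$ and $w^i_i=w_i$. Hence $w=\sup_iw^i\in W$.
\end{proof}

\section{Transports with prescribed potentials}\label{secconstruction}

In this section $M$ is Minkowski space and $n\ge2$. We write points of $\R^n$ as $\xi=(\zeta,\lambda)\in\R^{n-1}\times\R$ and call the $\lambda$-direction vertical.

\begin{definition}[Admissible slides]\rm
Let $O\subseteq\R^n$ be an open set whose complement is a compact subset of $[-\frac12,\frac12]^{n-1}\times\R$. Let $O_i$, $i\in\I$, be its components, with $O_0$ the unbounded one. We denote by $W(O)$ the set of all $w\in\R^\I$ such that
\begin{equation}\label{order}
(\zeta,\lambda)\in O_i,\quad(\zeta,\lambda')\in O_j,\quad\lambda<\lambda'
\qquad\Longrightarrow\qquad\lambda+w_i\le\lambda'+w_j .
\end{equation}
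\end{definition}

Since the components are open, the last inequality is then automatically strict.

\begin{theorem}[Realization]\label{realization}
Let $O$ be as above, $0<\gamma<\frac p{2-p}$ and $\delta\in(0,1)$. There is a $(\gamma,\delta)$-almost translation whose regular set $\Omega$ is diffeomorphic to $O\times\R$ and which has, for the corresponding numbering of the components, a $\pi$-solution $\varphi$ with $W(\varphi)=W(O)$.
\end{theorem}

\subsection{Proof of Theorem \ref{realization}}

Put
\[
m:=\frac2p>2,\qquad\beta:=\frac1{m-1}=\frac p{2-p}\in(0,1).
\]
For $y-x=(\Delta u,\Delta v,\Delta z)$ with $\Delta v>0$, let $Q(x,y):=\Delta u\,\Delta v-|\Delta z|^2$. Then $(x,y)\in J^+$ if and only if $Q\ge0$, and in this case $d^p=Q^{1/m}$. Constants denoted by $C$ do not depend on the small parameter $\ep$ introduced in Step 2.

\medskip\noindent
\textbf{Step 1: A function vanishing outside $O$.}
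Choose $R$ so large that $|\lambda|<R-3$ on $\R^n\setminus O$, and $R>3$. Put $B:=[-\frac35,\frac35]^{n-1}\times[-R,R]$. There is a function $\chi:\R^n\to[0,\infty)$ such that
\begin{enumerate}[(I)]
\item $\{\chi>0\}=O$, and $\chi^s$ is smooth for every $s>0$;
\item $\chi=1$ outside $\op{int}(B)$;
\item $\int_\R(\chi^{m-1}(\zeta,t)-1)\,dt=0$ for every $\zeta$.
\end{enumerate}
Indeed, take a smooth $f:\R^n\to[0,1]$ with zero set $\R^n\setminus O$ which equals $1$ outside $B\cap\{|\lambda|\le R-2\}$. Put $\chi_0:=\exp(1-1/f)$, extended by zero. Take a smooth $b\ge0$ with integral $1$ and support in $(R-2,R-1)$, and define
\[
\chi^{m-1}(\zeta,\lambda):=\chi_0^{m-1}(\zeta,\lambda)+b(\lambda)\int_\R\big(1-\chi_0^{m-1}(\zeta,t)\big)\,dt .
\]
The correction is nonnegative and is made only where $\chi_0=1$. So (I)--(III) hold.

Writing $\chi^s=(\chi^{s/k})^k$ with $k$ large, we see that every $\chi^s$ vanishes to infinite order outside $O$. For the same reason,
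\begin{equation}\label{flat}
|\nabla^j\chi|+|\nabla^j(\chi^{m-1})|\le C_{j,\sigma}\,\chi^\sigma\qquad\text{for all }j\ge0,\ 0<\sigma<1.
\end{equation}

\medskip\noindent
\textbf{Step 2: The parametrization.}
For small $\ep>0$, set
\[
\theta:=\ep\chi,\qquad
G(\zeta,\lambda):=m\ep^{m-1}\Big(\lambda+\int_{-\infty}^\lambda(\chi^{m-1}(\zeta,t)-1)\,dt\Big).
\]
Then $G_\lambda=m\theta^{m-1}$. By (II) and (III), $\theta=\ep$ and $G=m\ep^{m-1}\lambda$ outside $B$.

For $v\in[0,\frac12]$, put $\alpha(v):=\beta v$ and $\alpha(v+1):=\beta v+1$. For $v\in[0,\frac12]\cup[1,\frac32]$, define the following functions of $\xi$:
\begin{equation}\label{param}
z_v:=\zeta+\frac v2G_\zeta,\qquad
\Lambda_v:=\lambda+\alpha(v)\theta,\qquad
u_v:=G+\frac v4|G_\zeta|^2+\alpha(v)\theta^m .
\end{equation}
Here $v$ is an index, whereas $G_\zeta$ and $G_\lambda$ are derivatives. Set
\[
F_v(\xi):=(z_v(\xi),\Lambda_v(\xi))\in\R^n,\qquad X(\xi,v):=(u_v(\xi),v,z_v(\xi))\in M .
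\]
We have $F_0=\op{id}$ and
\begin{equation}\label{small}
\|\nabla F_v-\op{Id}\|\le C\ep\le\tfrac12
\end{equation}
for small $\ep$. The constant depends only on $m,n,R$ and the $C^2$-norms of $\chi$ and $\chi^{m-1}$. Thus $F_v$ is a diffeomorphism of $\R^n$.

Let $H_v:=u_v\circ F_v^{-1}$. For fixed $v$, differentiating \eqref{param} gives $du_v=G_\zeta\cdot dz_v+G_\lambda\,d\Lambda_v$. In other words,
\begin{equation}\label{gradH}
\nabla H_v(F_v(\xi))=\big(G_\zeta(\xi),\,m\theta^{m-1}(\xi)\big).
\end{equation}
Moreover, $H_v(z,\Lambda)-m\ep^{m-1}\Lambda$ is bounded. So $H_v(z,\cdot):\R\to\R$ is smooth, nondecreasing and onto. Its critical values form a null set, and it takes every other value exactly once.

Consequently $X$ maps properly onto the two slabs $\{0\le v\le\frac12\}$ and $\{1\le v\le\frac32\}$. The sets
\[
Z:=X(O\times[0,\tfrac12]),\qquad Z':=X(O\times[1,\tfrac32])
\]
are relatively open and of full measure in these slabs. Each of their points has exactly one preimage under $X$, and $X$ is a diffeomorphism over them. Its Jacobian has absolute value
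\begin{equation}\label{jac}
m\theta^{m-1}(\xi)\det\nabla F_v(\xi).
\end{equation}

\medskip\noindent
\textbf{Step 3: The dual inequality.}
We claim that for all $\xi,\xi'\in\R^n$, $v\in[0,\frac12]$ and $v'\in[1,\frac32]$,
\begin{equation}\label{dual}
Q\big(X(\xi,v),X(\xi',v')\big)\le\big(\Lambda_{v'}(\xi')-\Lambda_v(\xi)\big)_+^m .
\end{equation}
Put $\tau:=v'-v$ and $A:=\alpha(v')-\alpha(v)=1+\beta(\tau-1)$. By concavity, $A\ge\tau^\beta$, that is, $A^{m-1}\ge\tau$. Let $(z,\Lambda):=F_v(\xi)$ and consider the $C^1$ function
\[
\Psi(z',\Lambda'):=\frac{|z'-z|^2}\tau+\frac{(\Lambda'-\Lambda)_+^m}{A^{m-1}}-H_{v'}(z',\Lambda').
\]
Since $H_{v'}-m\ep^{m-1}\Lambda'$ is bounded, $\Psi$ tends to $+\infty$ at infinity. It is nonincreasing in $\Lambda'$ for $\Lambda'\le\Lambda$. Hence it has a global minimum at a point $(z',\Lambda')=F_{v'}(\eta)$ with $\Lambda'\ge\Lambda$. By \eqref{gradH}, the equation $\nabla\Psi=0$ at this point reads
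\[
z'-z=\frac\tau2G_\zeta(\eta),\qquad\Lambda'-\Lambda=A\,\theta(\eta).
\]
By \eqref{param}, this says that $(z,\Lambda)=F_v(\eta)$. Thus $\eta=\xi$, and
\[
\min\Psi=\frac\tau4|G_\zeta(\xi)|^2+A\,\theta^m(\xi)-u_{v'}(\xi)=-u_v(\xi).
\]
The inequality $\Psi(F_{v'}(\xi'))\ge-u_v(\xi)$ now gives
\[
\tau\,\Delta u-|\Delta z|^2\le\tau A^{1-m}(\Delta\Lambda)_+^m\le(\Delta\Lambda)_+^m,
\]
which is \eqref{dual}. We also note that \eqref{param} directly gives
\begin{equation}\label{contact}
Q\big(X(\xi,v),X(\xi,v+1)\big)=\theta^m(\xi),\qquad\Lambda_{v+1}(\xi)-\Lambda_v(\xi)=\theta(\xi).
\end{equation}

Define $T:Z\to Z'$ and functions $\varphi$ on $Z$, $\psi$ on $Z'$ by
\[
T(X(\xi,v)):=X(\xi,v+1),\quad\varphi(X(\xi,v)):=-\Lambda_v(\xi),\quad\psi(X(\xi,v')):=-\Lambda_{v'}(\xi).
\]
By \eqref{dual}, we have $\psi(y)-\varphi(x)\le c(x,y)$ on $(Z\times Z')\cap I^+$. This extends to $(Z\times Z')\cap J^+$: replace $x$ by $x-(t,0,0)$ and let $t\downarrow0$. By \eqref{contact}, equality holds for $y=T(x)$.

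\medskip\noindent
\textbf{Step 4: The measures.}
Put $D:=(\ep^m,1,0)$. For $\xi\notin B$, we have $X(\xi,v+1)=X(\xi,v)+D$. For small $\ep$, we also have
\begin{equation}\label{tube}
(u_v(\xi),z_v(\xi))\in[-\tfrac23,\tfrac23]^n\qquad\text{for all }\xi\in B\text{ and all }v .
\end{equation}
In both cases, $X(\xi,v)\in S$ if and only if $X(\xi,v+1)\in S+D$.

Let $\mu$ be the normalized Lebesgue measure on $S$, and put $\nu:=T_\#\mu$ and $\pi:=(\op{id},T)_\#\mu$. The degenerate factor in \eqref{jac} is the same at $v$ and at $v+1$. Therefore $\nu=\rho\,\mu_D$, where
\begin{equation}\label{rho}
\rho(X(\xi,v+1))=\frac{\det\nabla F_v(\xi)}{\det\nabla F_{v+1}(\xi)} .
\end{equation}

We now estimate $\rho$. Let $r(z,\Lambda,v)$ be the right-hand side of \eqref{rho}, evaluated at $\xi=F_{v+1}^{-1}(z,\Lambda)$. The function $r$ is smooth, satisfies $\|r-1\|_{C^1}\le C\ep$, and equals $1$ for $|\Lambda|\ge R+1$. Put $\sigma:=\gamma(m-1)<1$. By \eqref{flat} and $G_\lambda=m\ep^{m-1}\chi^{m-1}$,
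\begin{equation}\label{vertical}
|\partial_\lambda F_v-(0,1)|+|\partial_\lambda\nabla F_v|\le C\ep\chi^\sigma
\end{equation}
for all $v$. So $|\partial_\Lambda\xi-(0,1)|\le C\ep\chi^\sigma$, and the chain rule gives $|\partial_\Lambda r|\le C\ep\chi^\sigma(\xi)$. For $\Lambda_1<\Lambda_2$, we apply H\"older's inequality on $[\Lambda_1,\Lambda_2]\cap[-R-1,R+1]$ and use \eqref{gradH}:
\begin{align*}
|r(z,\Lambda_2,v)-r(z,\Lambda_1,v)|
&\le C\ep\Big(\int_{\Lambda_1}^{\Lambda_2}\chi^{m-1}(\xi)\,d\Lambda\Big)^\gamma\\
&\le C\ep^{1-\sigma}\,|H_{v+1}(z,\Lambda_2)-H_{v+1}(z,\Lambda_1)|^\gamma .
\end{align*}
Thus \eqref{rho} defines $\rho$ unambiguously at every point of the slab, and $\rho$ is $\gamma$-H\"older in $u$ with constant $C\ep^{1-\sigma}$. If we move $(z,v)$ by a distance $t$ at fixed $\Lambda$, then $r$ changes by at most $C\ep t$ and $u=H_{v+1}(z,\Lambda)$ changes by at most $Ct$. Combining these estimates,
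\[
\|\rho-1\|_{C^{0,\gamma}(S+D)}\le C\ep^{1-\sigma}.
\]
We fix $\ep$ so small that this bound and $\ep^m$ are less than $\delta$.

\medskip\noindent
\textbf{Step 5: The pair is strictly timelike.}
Since $X$ is proper,
\begin{equation}\label{support}
\Gamma\subseteq\{(X(\xi,v),X(\xi,v+1))\mid X(\xi,v)\in S\}.
\end{equation}
Choose $\omega=\omega(u,z)\in C_c^\infty((-1,1)^n)$ with $\omega=1$ on $[-\frac34,\frac34]^n$. Since $n\ge2$, we can form the vector field
\[
V:=-\partial_{z_1}(z_1\omega)\,\partial_u+\partial_u(z_1\omega)\,\partial_{z_1}.
\]
It is divergence free, and its flow $\Phi_t$ preserves $S$ and $\mu$. Where $(u,z)\in[-\frac34,\frac34]^n$, we have $V=-\partial_u$.

Let $(x,y)\in\Gamma$ correspond to $\xi$ as in \eqref{support}, and let $0<t<\frac1{12}$. If $\xi\in B$, then \eqref{tube} gives $Q(\Phi_t(x),y)=Q(x,y)+t>0$. If $\xi\notin B$, then $Q(\Phi_t(x),y)\ge\ep^m-Ct$. For small $t$, the coupling $(\Phi_t\times\op{id})_\#\pi$ of $\mu$ and $\nu$ is therefore supported in $I^+$. So $(\mu,\nu)$ is a $(\gamma,\delta)$-almost translation.

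\medskip\noindent
\textbf{Step 6: The regular set.}
The functions $\varphi$ and $\psi$ are bounded on $Z\cap S$ and $Z'\cap(S+D)$. Integrating the inequality from Step 3 shows that $\pi$ is the optimal coupling. Put $\psi:=-\infty$ outside $Z'$. By Lemma \ref{completion}, $\varphi|_{Z\cap S}$ extends to a $\pi$-solution, again denoted by $\varphi$.

By \eqref{support} and \eqref{contact}, a pair $(x,y)\in\Gamma$ belongs to $I^+$ exactly when $x\in Z$. Hence $\Omega=Z\cap\op{int}(S)$. In the variables $(u,z)$, take a diffeomorphism $\R^n\to(-1,1)^n$ which is the identity on $[-\frac23,\frac23]^n$. By \eqref{tube}, it maps $X(O\times(0,\frac12))$ onto $\Omega$. So $\Omega$ is diffeomorphic to $O\times\R$, and its components are
\[
\Omega_i=X(O_i\times(0,\tfrac12))\cap\op{int}(S).
\]

\medskip\noindent
\textbf{Step 7: $W(O)\subseteq W(\varphi)$.}
Let $w\in W(O)$. After adding a constant, we may assume that $w_0=0$. Define $\iota(\zeta,\lambda):=(\zeta,\lambda+w_i)$ on $O_i$. By \eqref{order}, $\iota$ is strictly increasing on each vertical line. In particular, the sets $\iota(O_i)$ are disjoint.

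Let $\tilde\chi:=\chi\circ\iota^{-1}$ on $\iota(O)$ and $\tilde\chi:=0$ elsewhere. Each function $\chi^s1_{O_i}$ is smooth, because $\chi^s$ vanishes to infinite order on $\partial O_i$. The function $\tilde\chi^s$ is the sum of their translates. By disjointness, all derivatives of the partial sums obey the same uniform bounds as those of $\chi^s$. By the Arzel\`a--Ascoli theorem, $\tilde\chi^s$ is smooth and obeys these bounds too.

Since $\iota$ fixes $O_0$ and preserves length on vertical lines, $\tilde\chi$ satisfies (I)--(III) for the set $\iota(O)$ and the same box $B$. The bound \eqref{small} holds with the same $\ep$. So Steps 2 and 3 apply to $\tilde\chi$; we mark the resulting objects with a tilde.

On each vertical line, $\iota$ maps the part of $O$ below a point $\xi\in O$ onto the part of $\iota(O)$ below $\iota(\xi)$. It preserves length and fixes all points with $\lambda\le-R$. Hence $\tilde G\circ\iota=G$ on $O$. As $\iota$ is locally a translation, also $\tilde G_\zeta\circ\iota=G_\zeta$. Together with $\tilde\theta\circ\iota=\theta$, this gives
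\[
\tilde X(\iota(\xi),v)=X(\xi,v),\qquad\tilde\Lambda_v(\iota(\xi))=\Lambda_v(\xi)+w_i\qquad\text{for }\xi\in O_i .
\]
Therefore $\tilde T=T$, while $\tilde\varphi=\varphi-w_i$ on $\Omega_i$. By Step 3 and Lemma \ref{completion}, $w\in W(\varphi)$.

\medskip\noindent
\textbf{Step 8: $W(\varphi)\subseteq W(O)$.}
Let $w\in W(\varphi)$, and take two points as in \eqref{order} with $i\ne j$. One of them lies in a bounded component, hence in $\op{int}(B)$. If the other lies outside $B$, we move it vertically to the nearest point of $\partial B\subseteq O_0$. This only strengthens the inequality to be proved. So we may assume that both points lie in $B$.

Recall that $F_0=\op{id}$. For small $v>0$, the points
\[
x:=(H_v(\zeta,\lambda),v,\zeta),\qquad x':=(H_v(\zeta,\lambda'),v,\zeta)
\]
therefore lie in $\Omega_i$ and $\Omega_j$, respectively. They satisfy $\varphi(x)=-\lambda$, $\varphi(x')=-\lambda'$ and $x'\in J^+(x)$. Applying \eqref{mono} to the $\pi$-solution associated with $w$ gives $-\lambda'-w_j\le-\lambda-w_i$. This is \eqref{order}, and the proof is complete. \qed

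\subsection{Proof of Theorem \ref{main}}

We apply Theorem \ref{realization} to four choices of $O$, keeping the notation of its proof.

\medskip\noindent
(a) Rescale $E$ so that it lies in $[-\frac12,\frac12]^n$, and let $O$ be its complement.

\medskip\noindent
(b) Choose pairwise disjoint open balls $B_i\subseteq(-\frac12,\frac12)^{n-1}\setminus\{0\}$, $i\ge1$. Let $O$ have the components
\[
O_0:=\R^n\setminus\big([-\tfrac12,\tfrac12]^{n-1}\times[0,2]\big),\qquad O_i:=B_i\times(0,1).
\]
Condition \eqref{order} says precisely that $0\le w_i-w_0\le1$ for all $i$.

On the segment $\{0\}\times[0,2]$, we have $\theta=0$, and $G$ and $G_\zeta$ are constant. So for $v\in(0,\frac12)$, the map $X(\cdot,v)$ sends this segment to a single point $x\in\op{int}(S)$. The points $X((0,\lambda),v)$ with $\lambda\uparrow0$, and those with $\lambda\downarrow2$, lie in $\Omega_0$ and converge to $x$. Along them, $\varphi$ tends to $0$ and to $-2$, respectively. Every $\pi$-solution differs from $\varphi$ by a constant on $\Omega_0$, so it is discontinuous at $x$.

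\medskip\noindent
(c) Let $P\subseteq[\frac14,\frac12]$ be a Cantor set of positive length, and put $O:=\{\xi\mid|\xi|\notin P\}$. Suppose that $H_v(z,\cdot)$ is constant on an interval. By \eqref{gradH} and \eqref{vertical}, the preimage of this interval under $F_v$ is a vertical segment in $\R^n\setminus O$. There is no such segment. Hence the proper map $X$ is injective, and it is a homeomorphism onto the two slabs.

For a measurable function $b:P\to[-1,1]$, put
\[
w(\xi):=\int_{P\cap[|\xi|,\infty)}b(t)\,dt .
\]
This function is $1$-Lipschitz and constant on each component of $O$, so it defines an element of $W(O)$. The associated $\pi$-solution agrees on $\Omega$ with the continuous function
\[
X(\xi,v)\mapsto-\Lambda_v(\xi)-w(\xi).
\]
By Lemma \ref{dense}, it agrees with this function on $\op{int}(S)$. This embeds the unit ball of $L^\infty(P)$ affinely into the set of restrictions of $\pi$-solutions to $\op{int}(S)$, with continuous images.

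\medskip\noindent
(d) We may assume that $0\in\I$. First let $n=3$. Choose $L>0$ larger than all $a_{ij}$, and pairwise disjoint nonempty open intervals $J_i\subseteq J:=(-\frac14,\frac14)$, $i\in\I$. In the coordinates $(\zeta_1,\zeta_2,\lambda)$, let $P_i$ be the union of
\begin{align*}
&\text{a lower bar}&&J\times J_i\times(-1,0),\\
&\text{an upper bar}&&J_i\times J\times(L,L+1),\\
&\text{a post joining them}&&J_i\times J_i\times(-1,L+1),\\
&\text{and the pins}&&J_j\times J_i\times(-1,L-a_{ij}),\qquad j\ne i .
\end{align*}
Put $O_i:=P_i$ for $i\ne0$, and
\[
O_0:=P_0\cup(J_0\times J_0\times\R)\cup\Big(\R^3\setminus\big([-\tfrac12,\tfrac12]^2\times[-L-1,2L+1]\big)\Big).
\]
These sets are open, connected and pairwise disjoint. They are therefore the components of their union $O$.

A vertical line meets two different sets $P_i$ only if it lies over $J_j\times J_i$ for some $i\ne j$. Such a line meets $P_i$ in $(-1,L-a_{ij})$ and $P_j$ in $(L,L+1)$. It imposes the constraint $w_i-w_j\le a_{ij}$. All remaining constraints in \eqref{order} compare a set $P_i$ with the exterior part of $O_0$. They hold whenever $|w_i-w_0|\le L$, so they are redundant. Hence $W(O)=K(a)$.

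For $n>3$, multiply the sets $P_i$ and $J_0\times J_0\times\R$ by $J^{n-3}$, and multiply the removed box by $[-\frac12,\frac12]^{n-3}$. \qed

\section{Proof of Theorem \ref{plane}}\label{secplane}

In the coordinates $(u,v)$, write
\[
\supp(\mu)=[u_0,u_1]\times[v_0,v_1],\qquad\supp(\nu)=[u_2,u_3]\times[v_2,v_3].
\]
Strict timelikeness implies $u_0<u_2$ and $u_1<u_3$, and likewise for $v$. The rectangles are disjoint, so after exchanging $u$ and $v$ if necessary, we have $v_1<v_2$. Every pair in $N:=\Gamma\setminus I^+$ then lies on a line $\{u=s\}$ with $s\in[u_2,u_1]\subseteq(u_0,u_3)$. Let $\Sigma$ and $\Sigma'$ be the two projections of $N$.

Let $\varphi_1,\varphi_2$ be $\pi$-solutions. By Theorem \ref{structure}, $\Sigma$ is a Lebesgue null set, and $\varphi_1-\varphi_2$ is locally constant on $\Omega$. The assumptions are invariant under reversing time and exchanging $\mu$ and $\nu$. By Lemma \ref{completion}, the functions $-\varphi_k^c$ agree $\nu$-a.e.\ with solutions of the reversed problem. So $\Sigma'$ is a null set as well, and $\varphi_1^c-\varphi_2^c$ agrees a.e.\ with a function which is locally constant on $\op{int}(\supp(\nu))\setminus\Sigma'$.

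\medskip\noindent
\textbf{Step 1: Lightlike transport segments are not crossed.}
Let $(x,y)\in N$ lie on $\{u=s\}$, and let $(x',y')\in\Gamma$ satisfy $u(x')<s<u(y')$. We claim that the segments $[x,y]$ and $[x',y']$ are disjoint.

Suppose that they meet at $q$. The second segment is timelike, so $d(x',y)\ge d(x',q)>0$ and $d(x,y')\ge d(q,y')>0$. Since $p<1$,
\[
d^p(x',y)+d^p(x,y')>\big(d(x',q)+d(q,y')\big)^p=d^p(x',y')+d^p(x,y).
\]
This strict inequality persists for nearby pairs in $\partial_c\varphi_1$, and the exchanged pairs remain in $I^+$. Adding the dual inequalities at the two exchanged pairs gives the opposite inequality. This proves the claim.

\medskip\noindent
\textbf{Step 2: Reduction to one variable.}
With $(x,y)$ and $s$ as in Step 1, we have
\begin{equation}\label{squeeze}
(x_k,y_k)\in\Gamma,\quad s>u(x_k)\to s,\quad v(x_k)\ge v(x)
\qquad\Longrightarrow\qquad u(y_k)\to s .
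\end{equation}
Indeed, $u(y_k)\ge u(x_k)$. Suppose that $u(y_k)\ge s+\delta$ along a subsequence, for some $\delta>0$. Then $[x_k,y_k]$ crosses $\{u=s\}$ at a point whose $v$-coordinate lies between $v(x)$ and $v_1+o(1)<v(y)$. This contradicts Step 1.

Applying \eqref{squeeze} to $x_k=(s-\frac1k,\bar v)$ with $\bar v\in[v(x),v_1]$ shows that $\{s\}\times[v(x),v_1]\subseteq\Sigma$. Since $\Sigma$ is a null set, Fubini's theorem implies that almost every segment $\{s\}\times[v_0,v_1)$ avoids $\Sigma$. By time reversal, almost every segment $\{s\}\times(v_2,v_3]$ avoids $\Sigma'$. Hence there are functions $f,\tilde f$ of one variable such that $\varphi_1-\varphi_2=f\circ u$ $\mu$-a.e.\ and $\varphi_1^c-\varphi_2^c=\tilde f\circ u$ $\nu$-a.e. They satisfy
\begin{equation}\label{link}
f(u(x))=\tilde f(u(y))\qquad\text{for $\pi$-a.e.\ }(x,y).
\end{equation}

Define the compact sets
\[
E:=\{s\mid(s,v_0)\in\Sigma\},\qquad E':=\{s\mid(s,v_3)\in\Sigma'\}.
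\]
We have just seen that they are null sets. If $s\in(u_0,u_1)\setminus E$, then a neighbourhood of $(s,v_0)$ avoids $\Sigma$, so $f$ is a.e.\ constant near $s$. In the same way, $\tilde f$ is a.e.\ constant in a relative neighbourhood of every point of $[u_2,u_3]\setminus E'$.

\medskip\noindent
\textbf{Step 3: The sets $E$ and $E'$ are disjoint.}
If $s\in E\cap E'$, then the segments of two pairs in $N$ cover $\{s\}\times[v_0,v_3]$. By Step 1, no pair in $\Gamma$ satisfies $u(x')<s<u(y')$. The nonempty set $A:=\supp(\mu)\cap\{u\ge s\}$ therefore satisfies
\[
\nu(I^+(A))\le\nu(\{u>s\})\le\mu(A)<1 .
\]
This contradicts Lemma \ref{expansion}.

\medskip\noindent
\textbf{Step 4: Conclusion.}
By Step 3, near each $s\in E$ the function $\tilde f$ is a.e.\ equal to a constant $k(s)$. The function $k$ is locally constant on $E$. On each component $J$ of $(u_0,u_1)\setminus E$, the function $f$ is a.e.\ constant. We claim that this constant equals $k(s)$ whenever $s\in E$ is an endpoint of $J$.

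If $s$ is the right endpoint, the claim follows from \eqref{link} and from \eqref{squeeze} with $x=(s,v_0)$.

If $s$ is the left endpoint, take $\delta>0$ small and consider the pairs $(x',y')\in\Gamma$ with
\[
s+\frac\delta2<u(y')<s+\delta,\qquad v(y')<v_2+\frac\delta2\cdot\frac{v_2-v_1}{u_3-u_0}.
\]
They form a set of positive $\pi$-measure. If such a pair had $u(x')<s$, its segment would meet $\{s\}\times[v_0,v_2]$. Since $s\in E$, this is excluded by Step 1. Thus $s\le u(x')<s+\delta$, and \eqref{link} again gives the claim.

Finally, let $s\in E\cap(u_0,u_1)$, and choose an open interval $U\subseteq(u_0,u_1)$ about $s$ such that $k$ is constant on $E\cap U$. Every component $J$ which meets $U$ has an endpoint in $E\cap U$. As $E$ is a null set, $f=k(s)$ a.e.\ on $U$. So $f$ is a.e.\ constant near every point of $(u_0,u_1)$, and hence on the whole interval. Since $\varphi_1-\varphi_2$ is continuous on $\Omega$, it is constant there. \qed

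\begin{thebibliography}{99}

\bibitem{BPP} J.~Bertrand, A.~Pratelli and M.~Puel, Kantorovich potentials and continuity of total cost for relativistic cost functions, \emph{J. Math. Pures Appl.} 110 (2018), 93--122.

\bibitem{Brenier} Y.~Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem{EM} M.~Eckstein and T.~Miller, Causality for nonlocal phenomena, \emph{Ann. Henri Poincar\'e} 18 (2017), 3049--3096.

\bibitem{FG} A.~Figalli and N.~Gigli, Local semiconvexity of Kantorovich potentials on non-compact manifolds, \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 648--653.

\bibitem{Ford} W.~Ford, Quantitative uniqueness of Kantorovich potentials, arXiv:2603.29595.

\bibitem{KS} M.~Kell and S.~Suhr, On the existence of dual solutions for Lorentzian cost functions, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 37 (2020), 343--372.

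\bibitem{McCann} R.~J.~McCann, Polar factorization of maps on Riemannian manifolds, \emph{Geom. Funct. Anal.} 11 (2001), 589--608.

\bibitem{McCann2} R.~J.~McCann, Displacement convexity of Boltzmann's entropy characterizes the strong energy condition from general relativity, \emph{Camb. J. Math.} 8 (2020), 609--681.

\bibitem{Metsch} A.~Metsch, Semiconvexity of (weak) Kantorovich potentials in the Lorentzian optimal transport problem, arXiv:2511.05227.

\bibitem{Santambrogio} F.~Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

\bibitem{SHM} T.~Staudt, S.~Hundrieser and A.~Munk, On the uniqueness of Kantorovich potentials, arXiv:2201.08316.

\end{thebibliography}

\end{document}
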